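# How to stop paying for demotions: a one-sided error bound for the truncated Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magri (2015) bounds the errors of the truncated Perceptron learner for Harmonic Grammar (HG) on consistent, bounded data in terms of a radius and a margin. Here both quantities are replaced by ones which are never worse and can be arbitrarily better. For binary constraints, at most $2W/\mu_+^2$ errors are made, however many constraints prefer the loser. Here $W$ is the largest number of winner-preferring constraints in a piece of data, and $\mu_+$ is the margin attainable with non-negative weights. When the number of constraints is unrestricted, the constant 2 is asymptotically optimal among all deterministic HG learners. The asymptotically optimal constant is also determined for every fixed range of violation differences.

*Keywords: Harmonic Grammar, error-driven learning, Perceptron, error bounds*

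## 1 Introduction

An error-driven learner reads its data one piece at a time and revises its grammar only when that grammar fails. In Harmonic Grammar (HG; Smolensky and Legendre 2006), a grammar is a vector of non-negative constraint weights. The usual revision is the Perceptron rule, which promotes the constraints that prefer the intended winner and demotes those that prefer the loser (Boersma and Pater 2016). Since demotions can produce negative weights, the rule has to be truncated at zero.

How many errors does the truncated learner make? Magri (2015) gives a bound of the classical form (radius/margin)², recalled in Section 2. His margin is that of the data extended with certain dummy data. For the version of truncation which resets offending weights to zero, a standard projection argument removes the dummy data. Both analyses keep the radius of Block (1962) and Novikoff (1962), which counts demotions and promotions alike.

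Section 3 shows that the radius can be improved as well. For binary constraints, the loser-preferring constraints disappear from it altogether. The resulting bound is never larger than the earlier ones. On a simple family of training sets with $n$ constraints it has the correct order $n$, whereas Magri's bound has order $n^4$ and the projection bound has order $n^2$.

Section 4 asks how much room is left. For binary constraints with a bounded number of winner-preferring constraints per piece of data, the bound is tight up to a constant on every run that reaches a consistent grammar. For every fixed range of violation differences, the section also finds the asymptotically exact worst-case number of errors of the best deterministic HG learner, the number of constraints being unrestricted. Section 5 treats the stochastic implementation, noisy data, and unbounded violation differences. All proofs are in the appendices.

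## 2 The truncated Perceptron HG learner

This section fixes the notation and recalls the available guarantees.

### 2.1 Data and errors

There are $n$ constraints $C_1,\dots,C_n$. A piece of data consists of an underlying form $x$, a winner $y$, and a loser $z$. It is represented by the integer vector $a$ of *violation differences* $a_k=C_k(x,z)-C_k(x,y)$, called an *elementary weighting condition* (EWC). Constraint $C_k$ is *winner-preferring* if $a_k>0$ and *loser-preferring* if $a_k<0$. For *binary* constraints, $a_k\in\{-1,0,1\}$.

A learner with current weights $\theta$ makes an *error* on $a$ if $\langle\theta,a\rangle\le0$. A training set $A$ of EWCs is *consistent* if some $\theta\ge0$ makes no error on it. Unless stated otherwise, $A$ is finite, non-empty and consistent, and the weights start at zero. The EWCs may be fed in any order and any number of times.

Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, componentwise for vectors. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the sum of absolute values. For binary constraints, $\|a^+\|_1$ and $\|a^-\|_1$ count the winner-preferring and the loser-preferring constraints.

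### 2.2 Reweighing rules

After an error on $a$, every weight is updated by one of the rules in (1).

(1)
- a. *Original rule:* $\theta_k\leftarrow\theta_k+a_k$.
- b. *Holding rule:* $\theta_k\leftarrow\theta_k+a_k$ if this is non-negative; otherwise $\theta_k$ keeps its value.
- c. *Clipping rule:* $\theta_k\leftarrow(\theta_k+a_k)^+$.

The holding rule is Magri's truncated Perceptron. The clipping rule is the variant in his footnote 4. The two coincide when no violation difference is below $-1$, and hence for binary constraints.

### 2.3 Known error bounds

The *radius* of $A$ is $\rho=\max_{a\in A}\|a\|$. Say that $w$ *separates* $A$ if $\langle w,a\rangle\ge1$ for all $a\in A$. Three margins are defined by minimizing over the separating vectors $w$:

$$\frac1{\mu}=\min\|w\|,\qquad \frac1{\mu_+}=\min_{w\ge0}\|w\|,\qquad \frac1{\mu_E}=\min_{w_1,\dots,w_n\ge1}\|w\|. \tag{2}$$

Thus $\mu_E\le\mu_+\le\mu$. The quantity $\mu_E$ is Magri's margin $\mu(A\cup E)$ of the training plus dummy data, where $E$ is the set of standard basis vectors. The original rule makes at most $\rho^2/\mu^2$ errors (Block 1962; Novikoff 1962). The result to be improved is the following.

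**Theorem 1** (Magri 2015, Theorem 2). *The holding rule makes at most $\rho^2/\mu_E^2$ errors.*[^1]

Convergence of sign-constrained Perceptrons was studied earlier by Amit, Wong, and Campbell (1989). The clipping rule is a projected gradient step (Zinkevich 2003), and is also the update behind regret matching⁺ (Tammelin 2014; Farina et al. 2023). The standard analysis of such steps bounds its errors by

$$\rho^2/\mu_+^2. \tag{3}$$

A new bound therefore has to be compared with (3) as well as with Theorem 1.

## 3 A one-sided error bound

This section explains why the radius overestimates the errors and introduces a substitute for it.

### 3.1 The problem of loser-preferring constraints

Take $n=2m$ binary constraints. Let $A$ consist of the basis vectors $e_i$ and the vectors $e_i-(e_{m+1}+\dots+e_{2m})$, for $i=1,\dots,m$. Under truncation the last $m$ weights never move, and the learner needs exactly $m$ errors to reach a consistent grammar. Yet

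$$\rho^2=m+1,\qquad \mu^{-2}=\mu_+^{-2}=m,\qquad \mu_E^{-2}=m(m+1)^2+m .$$

Theorem 1 thus allows about $m^4$ errors, and (3) about $m^2$. Even the latter bound charges the learner for demotions which never take place.

### 3.2 Sketch of the analysis for binary constraints

The classical analysis tracks $\sum_k\theta_k^2$. Track instead the potential $\sum_k\theta_k(\theta_k+1)$. A promotion raises the $k$th term by $2\theta_k+2$. A demotion lowers it by $2\theta_k$, and this remains true when $\theta_k=0$ and the demotion is truncated. The potential therefore changes by exactly

$$2\langle\theta,a\rangle+2\|a^+\|_1. \tag{4}$$

For instance, the EWC $(-1,-1,1)$ takes the weights $(0,5,2)$ to $(0,4,3)$. The potential goes from 36 to 32, a change of $2\cdot(-3)+2$.

On an error, the first term of (4) is at most zero. Suppose that every EWC has at most $W$ winner-preferring constraints. Then $\|\theta\|^2\le2WT$ after $T$ errors. On the other hand, each error raises $\langle w,\theta\rangle$ by at least 1 for any separating $w\ge0$, so that $\|\theta\|\ge T\mu_+$. Hence $T\le2W/\mu_+^2$.

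The idea of charging demotions to earlier promotions has precedents. Littlestone (1988) uses it for the multiplicative Winnow rule, and Sabato et al. (2015) extend his low-threshold bounds to non-separable data. Those bounds involve $\|w\|_1$ and $\log n$, and are not comparable with the present ones. Combining a quadratic potential with the balance of arrivals and departures is also familiar in queueing theory (Neely 2008; Maguluri and Srikant 2016).

### 3.3 The general error bound

For arbitrary constraints, let $q_k=\max\{1,\max_{a\in A}a_k^-\}$, which bounds the demotions of $C_k$. For an integer $q\ge1$, define

$$F_q(x)=x(x+q)+y(q-y),\qquad\text{where } y\in[0,q)\text{ is the remainder of }x\text{ modulo }q. \tag{5}$$

This function vanishes on $[-q,0]$, equals $2qx$ on $[0,q]$, and is at most $2x^2$ for $x\ge q$ (Appendix A.1). Define the *one-sided radius* $r$ and the quantity $R$ by

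$$r^2=\max_{a\in A}\sum_{k:\,a_k>0}F_{q_k}(a_k),\qquad R=\min\{\rho^2,r^2\}. \tag{6}$$

For the holding rule, a trace of the dummy data remains. Put $\tau_k=(q_k-1)/R$ if $C_k$ is winner-preferring in some EWC, and $\tau_k=0$ otherwise. Define

$$1/\mu_*=\min\{\|w\| : w\text{ separates }A\text{ and }w\ge\tau\}. \tag{7}$$

If $C_k$ is ever winner-preferring, both $\rho^2$ and $r^2$ are at least $q_k$. Hence $0\le\tau_k<1$ for all $k$, and

$$R\le\rho^2,\qquad \mu_E\le\mu_*\le\mu_+ . \tag{8}$$

**Theorem 2.** *On a finite consistent training set, starting from zero weights:*

- *a. the holding rule makes at most $R/\mu_*^2$ errors;*
- *b. the clipping rule and the original rule each make at most $R/\mu_+^2$ errors.*

*In particular, suppose the constraints are binary and each EWC has at most $W$ winner-preferring constraints. Then the number of errors of each of the three rules is at most*

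$$2W/\mu_+^2, \tag{9}$$

*whatever the number of loser-preferring constraints.*

By (8), part (a) implies Theorem 1 and part (b) implies (3). In the example of Subsection 3.1, the bound (9) equals $2m$, twice the true value. Since $\mu=\mu_+$ there, part (b) also improves the Block–Novikoff bound for the original rule by an unbounded factor.

### 3.4 Holding versus clipping

Theorem 2 uses different margins for the two truncated rules. The next result shows that this difference is real. It also gives the exact price of using $\mu_+$ with the classical radius for the holding rule.

**Theorem 3.** *Let $q=\max_kq_k$ and $\kappa=\max\{1,\,2-2/q\}$. The holding rule makes at most $\kappa\rho^2/\mu_+^2$ errors. For each fixed $q\ge2$, there is a sequence of training sets and runs of the holding rule whose numbers of errors $T$ satisfy*

$$\frac{T}{\rho^2/\mu_+^2}\to\kappa\qquad\text{and}\qquad\frac{T}{R/\mu_+^2}\to\infty .$$

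Thus (3) is false for the holding rule once $q\ge3$. Already for $q=2$, holding can make arbitrarily many times more errors than any run of clipping on the same training set.

## 4 Optimality of the error bound

This section first compares the bound with the actual runs of the learner, and then with what other learners could achieve.

### 4.1 Every training set

The error counts of the HG learner can be very large, as Magri (2016) shows through lower bounds. A standard route to such bounds is to note that consistent integer weights must be large, while weights grow slowly. The new potential sharpens this argument too.

**Theorem 4.** *Consider a run from zero weights which ends with weights consistent with all of $A$. It contains at least $1/(R\mu_+^2)$ errors under the clipping rule, and at least $1/(\kappa\rho^2\mu_+^2)$ under the holding rule. For binary constraints with at most $W$ winner-preferring constraints per EWC, the number $T$ of errors of either rule therefore satisfies*

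$$\frac{1}{2W\mu_+^2}\le T\le\frac{2W}{\mu_+^2}. \tag{10}$$

For bounded $W$, the margin $\mu_+$ alone thus determines the number of errors in (10) up to a constant factor. That factor is independent of $n$, of the number of loser-preferring constraints, and of the order of the data.

### 4.2 Every learner

Fix positive integers $P,Q,W,L$ and a real number $\gamma>0$. Let $\mathcal C$ be the class of finite training sets, over any number of constraints, which have $\mu_+\ge\gamma$ and whose EWCs satisfy

$$-Q\le a_k\le P,\qquad\|a^+\|_1\le W,\qquad\|a^-\|_1\le L. \tag{11}$$

A *deterministic HG learner* is any deterministic procedure which picks a weight vector on the basis of the data seen so far. It may know $n$ and all five parameters, store all past data, and use unlimited computation.

**Theorem 5.** *Let $M=\min\{W,L\}$.*

- *a. There is an error-driven learner with non-negative weights which makes at most $(P+Q)M/\gamma^2$ errors on every training set in $\mathcal C$.*
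- *b. For all $P,Q$ and $\varepsilon\in(0,1)$ there is a $K$ with the following property. If $M\ge K$ and $M/\gamma^2\ge K$, every deterministic HG learner makes at least $(1-\varepsilon)(P+Q)M/\gamma^2$ errors on some sequence drawn from a training set in $\mathcal C$.*
- *c. If $P=Q=1$, at least $\lfloor M/\gamma^2\rfloor$ errors can be forced for all values of $M$ and $\gamma$.*

For binary constraints and $W\le L$, the truncated Perceptron therefore has the asymptotically best possible guarantee, including the constant 2 in (9). More generally, $r^2\le2\max\{P,Q\}W$, and $r^2\le(P+1)W$ when $Q=1$. Hence for $W\le L$ the clipping rule is asymptotically optimal whenever $P=Q$ or $Q=1$, and is asymptotically within a factor 2 of optimal otherwise.

When $L\le W$, the learner in part (a) is just the clipping rule with all initial weights equal to $P/2$. For binary constraints, the initialization thus decides which side of the data is charged. Starting at 0 gives $2W/\mu_+^2$, and starting at $1/2$ gives $2L/\mu_+^2$.

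## 5 Extension to stochastic, noisy and unbounded settings

This section relaxes in turn the assumptions on the learner and on the data.

### 5.1 Stochastic implementation and noisy data

The stochastic learner updates when $\langle\theta+\epsilon,a\rangle\le0$, where $\epsilon$ is a fresh perturbation with $|\epsilon_k|\le\Delta$. The deterministic learner is the case $\Delta=0$. In the noisy setting, the stream from $A$ is interspersed with finitely many arbitrary EWCs $b_1,\dots,b_s$, listed with repetitions. Compute $R$, $\tau$ and $\sigma=\max\|a\|_1$ over all the EWCs, corrupted or not.

**Theorem 6.** *Let $w\ge0$ separate $A$. For the holding rule, assume also that $w\ge\tau$. Starting from zero weights, each rule in (1) makes at most*

$$\left(\|w\|\sqrt{R+2\Delta\sigma}+\sqrt{\sum_{j=1}^s\big((1-\langle w,b_j\rangle)^+\big)^2}\right)^2 \tag{12}$$

*errors.*

The vector which realizes $\mu_E$ is always an admissible $w$, and $\sigma$ is at most $n$ times the largest absolute violation difference. Hence (12) sharpens Magri's Theorems 4 and 6, which build on Boersma and Pater (2016) and Freund and Schapire (1999).

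### 5.2 Unbounded violation differences

With infinite candidate sets, losers can have arbitrarily many violations, for instance through repeated epenthesis. Theorem 1 then does not apply. However, $\|a^-\|_1$ is at most the total number of violations of the winner, so it stays bounded over a finite lexicon. This one-sided condition suffices if the updates are normalized, as in relaxation methods (Agmon 1954).

**Theorem 7.** *Let $A$ be a consistent, possibly infinite, set of EWCs with $\|a^-\|_1\le L$ for all $a\in A$, where $L$ is a positive integer.*

- *a. The margin $\mu_+$ is positive. The learner which starts with all weights equal to 1 and updates by $\theta\leftarrow(\theta+a/\|a\|)^+$ makes at most $4L^2/\mu_+^2$ errors.*
- *b. For each $\gamma>0$, every deterministic HG learner can be forced to make $\lfloor L^2/\gamma^2\rfloor$ errors on some such set with $\mu_+\ge\gamma$ and sufficiently many constraints.*
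- *c. The holding and clipping rules can make infinitely many errors on such a set, already for $n=3$ and $L=2$.*

## 6 Conclusions

The error bound for the truncated Perceptron can be improved in both its radius and its margin (Theorem 2), and the improvement survives bounded perturbations and finitely many corrupted data (Theorem 6). For binary constraints, only the winner-preferring constraints enter the new radius, and the resulting constant is asymptotically optimal among deterministic HG learners (Theorem 5). For non-binary constraints, clipping has stronger guarantees than holding (Theorem 3). None of this removes the dependence on the inverse squared margin, which by Theorem 4 affects every run of the truncated learner from zero to a consistent grammar.

## A Appendices

### A.1 Properties of the potential

**Lemma 1.** *For every integer $q\ge1$ and all real $x,x'$:*

- *a. $F_q(x)=0$ on $[-q,0]$, $F_q(x)=2qx$ on $[0,q]$, and $F_q(x)\le2x^2$ for $x\ge q$;*
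- *b. $F_q(x)\ge(x^+)^2$;*
- *c. $F_q(x+x')\le F_q(x)+2xx'+F_q(x')$.*

*Proof.* Write $x=jq+y$ with $j$ an integer and $0\le y<q$. Put $g(x)=y(q-y)\ge0$. Expanding (5) gives

$$F_q(x)=q(j+1)(jq+2y).$$

The cases $j=-1$ and $j=0$, together with $F_q(q)=2q^2$, give the two identities in (a). If $x\ge q$, then $y\le x-q$, so $g(x)\le q(x-q)\le x(x-q)$. This gives the inequality in (a).

For $x\ge0$, claim (b) is immediate from (5). For $j=-1$ it follows from (a). For $j\le-2$, both $j+1$ and $jq+2y$ are negative, so $F_q(x)>0$.

Claim (c) is equivalent to $g(x+x')\le g(x)+g(x')$. Let $y'$ be the remainder of $x'$. The difference $g(x)+g(x')-g(x+x')$ equals $2yy'$ if $y+y'<q$, and $2(q-y)(q-y')$ otherwise. Both values are non-negative. ∎

### A.2 The basic inequality

The following lemma covers the deterministic, stochastic and noisy settings at once. The quantities $q_k$, $R$, $\tau$ and $\sigma$ refer to the whole finite set of EWCs that may be fed.

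**Lemma 2.** *Let $a^1,\dots,a^T$ be the EWCs which trigger the first $T$ updates of a rule in (1), starting from zero. Assume that $\langle\theta,a^t\rangle\le\Delta\sigma$ at each of these updates. Let $w\ge0$, and for the holding rule let $w\ge\tau$. Put*

$$\beta=(R+2\Delta\sigma)\|w\|^2,\qquad \xi_t=(1-\langle w,a^t\rangle)^+.$$

*Then*

$$T\le\sqrt{\beta T}+\sum_{t=1}^T\xi_t. \tag{13}$$

*Proof.* If $R=\rho^2$, let $\varphi_k(x)=x^2$ for all $k$. Otherwise let $\varphi_k=F_{q_k}$ for all $k$. In both cases $\varphi_k(0)=0$, and $\varphi_k$ has properties (b) and (c) of Lemma 1. Furthermore, $\sum_k\varphi_k(a_k)\le R$ for every EWC $a$. In the second case this uses the fact that $F_{q_k}$ vanishes on $[-q_k,0]$.

Consider an update from $\theta$ to $\theta'$ triggered by $a$. Call $k$ *held* if the rule is the holding rule and $\theta_k+a_k<0$.

If $k$ is not held, then $\theta_k'$ equals $\theta_k+a_k$ or $0$. Since $\varphi_k\ge0=\varphi_k(0)$, in either case

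$$\varphi_k(\theta'_k)\le\varphi_k(\theta_k+a_k)\le\varphi_k(\theta_k)+2\theta_ka_k+\varphi_k(a_k). \tag{14}$$

If $k$ is held, then $\theta_k\le Rw_k$. Indeed, if $C_k$ is never winner-preferring, then $\theta_k=0$. Otherwise, integrality gives $\theta_k\le|a_k|-1\le q_k-1=R\tau_k$. Hence $2\theta_ka_k+2Rw_k|a_k|\ge0$. As $\theta'_k=\theta_k$,

$$\varphi_k(\theta'_k)\le\varphi_k(\theta_k)+2\theta_ka_k+\varphi_k(a_k)+2Rw_k|a_k|. \tag{15}$$

Let $X\ge0$ be the sum of $w_k|a^t_k|$ over all updates $t$ and all indices $k$ held at that update. Sum (14) and (15) over constraints and updates. The weight vector $\theta$ reached after the $T$ updates satisfies

$$\|\theta^+\|^2\le\sum_k\varphi_k(\theta_k)\le(R+2\Delta\sigma)T+2RX\le(R+2\Delta\sigma)(T+2X). \tag{16}$$

Next, $\theta_k'-\theta_k\ge a_k$ always holds, and $\theta_k'-\theta_k=a_k+|a_k|$ when $k$ is held. Since $w\ge0$,

$$\langle w,\theta\rangle\ge\sum_t\langle w,a^t\rangle+X\ge T-\sum_t\xi_t+X. \tag{17}$$

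Also $\langle w,\theta\rangle\le\|w\|\,\|\theta^+\|$. Together with (16) and (17), this yields

$$T+X-\sum_t\xi_t\le\sqrt{\beta(T+2X)}.$$

If $T\le\beta$, then (13) is trivial. If $T>\beta$, concavity of the square root bounds the right-hand side by $\sqrt{\beta T}+X\sqrt{\beta/T}\le\sqrt{\beta T}+X$. This gives (13). ∎

### A.3 Proofs of Theorems 2 and 6

For Theorem 2, apply Lemma 2 with $\Delta=0$. Let $w$ realize $\mu_*$ for the holding rule, and $\mu_+$ for the other two rules. All the $\xi_t$ vanish, so $T\le R\|w\|^2$. For binary constraints, $q_k=1$ and $F_1(1)=2$. Hence $R\le2W$, $\tau=0$ and $\mu_*=\mu_+$, which gives (9). ∎

For Theorem 6, an update implies $\langle\theta,a\rangle\le-\langle\epsilon,a\rangle\le\Delta\sigma$, so Lemma 2 applies. The last step is the usual one for hinge-loss bounds (see Mohri and Rostamizadeh 2013). The Cauchy–Schwarz inequality turns (13) into

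$$\sqrt T\le\sqrt\beta+\Big(\sum_t\xi_t^2\Big)^{1/2}.$$

Only corrupted EWCs can have $\xi_t>0$, and (12) follows. ∎

### A.4 Proof of Theorem 3

*Upper bound.* If $k$ is held, then

$$2\theta_k|a_k|\le2(|a_k|-1)|a_k|\le\kappa a_k^2.$$

Thus $\theta_k'^2\le\theta_k^2+2\theta_ka_k+\kappa a_k^2$ holds for held indices. It also holds for the other indices, because $\kappa\ge1$. After $T$ errors,

$$\|\theta\|^2\le\kappa\rho^2T. \tag{18}$$

If $w$ realizes $\mu_+$, then $\langle w,\theta\rangle\ge T$ as in (17). Hence $T\le\kappa\rho^2/\mu_+^2$.

*Lower bound.* Fix $q\ge2$, so that $\kappa=2(q-1)/q$. For an integer $H\ge2$, put

$$m=\left\lceil\frac{H(H-1)}{2q(q-1)}\right\rceil,\qquad N=(m+1)H^2 .$$

Use $m$ *reservoir* constraints, $m$ disjoint *blocks* of $H$ constraints, and a *line* of $N+H-1$ further constraints. Feed the following EWCs once each, in order. Unmentioned entries are zero.

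- For $j=1,\dots,m$, the EWC with entry $q-1$ on the $j$th reservoir and entry 1 throughout the $j$th block.
- For $t=1,\dots,N$, the EWC with entry $-q$ on every reservoir and entry 1 at positions $t,\dots,t+H-1$ of the line.

Each EWC of the first kind involves only zero weights and is thus an error. Afterwards every reservoir has weight $q-1$, and it is held at that weight from then on.

When the $t$th EWC of the second kind arrives, position $t+i$ of the line has weight at most $H-1-i$, for $0\le i<H$. The scalar product is thus at most $H(H-1)/2-mq(q-1)\le0$. Every EWC is therefore an error, and $T\ge N$.

The vector with weight 0 on the reservoirs and $1/H$ elsewhere separates the data. Its squared norm is at most $(N+(m+1)H)/H^2$. Hence

$$T\mu_+^2\ge H^3/(H+1).$$

As $H\to\infty$, we have $\rho^2=H+mq^2=(1+o(1))H^2/\kappa$, while $r^2=2H+2q(q-1)$. Together with the upper bound, this gives both limits. ∎

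### A.5 Proof of Theorem 4

The final vector $\theta$ is non-negative and integral. Since it makes no error on $A$, it separates $A$. Hence $\|\theta\|^2\ge1/\mu_+^2$. For the clipping rule, (16) with $\Delta=X=0$ gives $\|\theta\|^2\le RT$. For the holding rule, use (18) instead. For binary constraints the two rules coincide and $R\le2W$, so (10) follows with the help of (9). ∎

### A.6 Proof of Theorem 5a

Let $w\ge0$ separate $A$, with $\|w\|\le1/\gamma$. Let $\mathbf 1$ be the all-ones vector.

*Case $M=L$.* Run the clipping rule from $\theta=\frac P2\mathbf 1$. Put $\alpha=(P+Q)L$ and $v=\frac P2\mathbf 1+\alpha w$. Since $v\ge0$, replacing negative components by zero does not increase the distance to $v$. On an error, therefore,

$$\|\theta'-v\|^2-\|\theta-v\|^2\le-2\langle v,a\rangle+\|a\|^2\le-2\alpha+\sum_ka_k(a_k-P).$$

The terms with $a_k\ge0$ are at most zero. Each of the others is at most $(P+Q)a_k^-$, so they sum to at most $\alpha$. The squared distance starts at $\alpha^2\|w\|^2$ and falls by at least $\alpha$ per error. Hence $T\le\alpha/\gamma^2$.

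*Case $M=W$.* Keep a vector $c$ of counters, initially zero. After an error on $a$, update it by $c\leftarrow(c+a)^+$. With $G(x)=(x^+)^2$, use the weights

$$\theta_k=\frac{G(c_k)-G(c_k-Q)}{2Q}.$$

These weights are non-negative and satisfy $\theta_k\ge c_k-Q/2$. They are strictly increasing in $c_k\ge0$, so the learner needs no memory beyond its weights.

If $-Q\le a_k\le0$, convexity of $G$ on $[c_k-Q,c_k]$ gives

$$G(c_k+a_k)-G(c_k)\le2\theta_ka_k.$$

If $a_k>0$, then

$$G(c_k+a_k)-G(c_k)=2c_ka_k+a_k^2\le2\theta_ka_k+(P+Q)a_k .$$

Each error thus raises $\|c\|^2$ by at most $(P+Q)W$. It also raises $\langle w,c\rangle$ by at least 1. Hence $T^2\le\|w\|^2(P+Q)WT$, which gives the claim. ∎

### A.7 Proof of Theorems 5b and 5c

The classical lower bound for margin-based learning feeds orthogonal vectors, and takes their normalized sum as the target. That sum generally has negative components. The construction below keeps the EWCs orthogonal but retires each constraint before its target weight can become negative.

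*The construction.* Put $S=P+Q$ and fix an integer $D\ge1$. Let $U$ and $N$ be positive multiples of $S^{D-1}$. Put $V=PQU$ and $n=NSU$.

At any moment, the *height* vector $h$ is $Q\mathbf 1$ plus the sum of the EWCs fed so far. The constraints are partitioned into *cells*, on each of which all previous EWCs are constant. Initially there are $N$ cells of size $SU$. A cell is *live* if its height is at least $Q$. Other cells are never touched again.

The data are fed in rounds $i=0,\dots,D-1$. At the start of round $i$, each live cell has size $SU/S^i$. Group these cells into batches of $S^i$ cells, so that a batch contains $SU$ constraints. Process the batches one at a time, as follows.

1. Split each cell of the batch into $S$ equal parts, numbered modulo $S$.
2. For each $j$ modulo $S$, define an EWC $b^j$. In every cell of the batch, it equals $P$ on parts $j+1,\dots,j+Q$ and $-Q$ on the other $P$ parts. It is zero outside the batch.
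3. Since $\sum_jb^j=0$, the learner's current weights satisfy $\langle\theta,b^j\rangle\le0$ for some $j$. Feed that EWC, which is an error.
4. The parts become the new cells.

The divisions are possible for the following reasons. The size $SU/S^i$ is a multiple of $S$ for $i<D$. Whichever $j$ is chosen, a live cell yields $Q$ cells whose height has risen by $P$ and $P$ cells whose height has fallen by $Q$. The number of live cells at the start of round $i$ is therefore $N\nu_i$, where the integer $\nu_i$ depends only on $P,Q,i$. This number is a multiple of $S^i$, because $N$ is.

*The margin.* Every EWC fed satisfies

$$\|a^+\|_1=\|a^-\|_1=V,\qquad\|a\|^2=SV.$$

It sums to zero on each cell of the partition in force before its batch was split. The vector $\mathbf 1$ and all earlier EWCs are constant on those cells. Hence $\mathbf 1,a^1,\dots,a^T$ are pairwise orthogonal, where $T$ is the total number of EWCs fed.

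Only heights of at least $Q$ are ever lowered, so $h\ge0$ throughout. For the final heights, $w=h/(SV)$ is thus non-negative. By orthogonality, $\langle w,a^t\rangle=1$ for all $t$, and

$$\frac1{\mu_+^2}\le\|w\|^2=\frac{nQ^2+TSV}{(SV)^2}=\frac{NQ/P+T}{SV}. \tag{19}$$

*The number of errors.* Let $p_i=\nu_i/S^i$ be the fraction of the constraints which are live at the start of round $i$. That round has $Np_i$ batches. Thus $T=N\lambda$, where $\lambda=\sum_{i<D}p_i$.

The average height is always $Q$. At the start of round $i$, live heights are at most $Q+iP$ and the others are at most $Q-1$. Hence $p_i\,iP-(1-p_i)\ge0$, that is,

$$p_i\ge\frac1{1+iP}.$$

It follows that $\lambda\to\infty$ as $D\to\infty$.

*Choice of the parameters.* Choose $D$ so that $\lambda/(\lambda+Q/P)\ge1-\varepsilon/3$. Put

$$K=(3/\varepsilon)\,S^{D-1}\max\{PQ,\lambda\}.$$

Let $U$ be the largest multiple of $S^{D-1}$ with $V=PQU\le M$. Since $M\ge K$, we have $V\ge(1-\varepsilon/3)M$. Let $N$ be the largest multiple of $S^{D-1}$ with $N(\lambda+Q/P)\le SV/\gamma^2$. Since $M/\gamma^2\ge K$,

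$$N\lambda\ge(1-\varepsilon/3)\frac{SV}{\gamma^2}-\lambda S^{D-1}\ge(1-\varepsilon)\frac{SM}{\gamma^2}.$$

In particular, $U$ and $N$ are positive. The EWCs satisfy (11), and (19) gives $\mu_+\ge\gamma$. This proves part (b).

For part (c), take $P=Q=D=1$, $U=M$ and $N=\lfloor M/\gamma^2\rfloor$. If $N=0$, there is nothing to prove. Otherwise $T=N$, and (19) gives $1/\mu_+^2\le N/M\le1/\gamma^2$. ∎

### A.8 Proof of Theorem 7

(a) Dickson's (1913) lemma states that any set of vectors of non-negative integers has a finite subset such that every vector of the set dominates, componentwise, some vector of the subset. Apply it to $A+L\mathbf 1$ and translate back, obtaining a finite subset $A_0\subseteq A$. A consistent non-negative weight vector can be rescaled to separate $A_0$, and it then separates $A$. Thus $\mu_+>0$.

Let $w$ realize $\mu_+$ and put $v=\mathbf 1+2Lw\ge0$. For every $a\in A$,

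$$\langle v,a\rangle\ge\|a^+\|_1-\|a^-\|_1+2L\ge\|a\|_1\ge\|a\|.$$

On an error, therefore,

$$\|\theta'-v\|^2\le\|\theta-v\|^2+\frac{2\langle\theta-v,a\rangle}{\|a\|}+1\le\|\theta-v\|^2-1 .$$

The initial squared distance is $4L^2/\mu_+^2$, which gives the bound.

(b) Run the construction of Theorem 5c with $M=1$ and margin $\gamma/L$, multiplying every EWC by $L$ before it is fed.

(c) Let $A$ consist of $(1,-1,-1)$ and of all the vectors $(1,N,-1)$ and $(1,-1,N)$ with $N\ge1$. The vector $(1,0,0)$ separates $A$. No entry is below $-1$, so the two rules coincide. From zero weights, the EWC $(1,1,-1)$ leads to $(1,1,0)$.

Suppose the weights are $(x,x,0)$ with $x\ge1$. The EWC $(1,-1,3x-1)$ is an error and leads to $(x+1,x-1,3x-1)$. Now feed $(1,-1,-1)$ a total of $x-1$ times. After $j\le x-2$ of these steps, its scalar product with the weights is $3(j+1-x)<0$, so each step is an error. The resulting weights are $(2x,0,2x)$. Exchanging the roles of the last two constraints, the process can be repeated forever. ∎

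[^1]: Magri's proof simulates a held update by an original update followed by errors on dummy data. That simulation does not cover all non-binary cases. A weight 2 facing a violation difference $-3$ is held at 2. The original rule takes it to $-1$, and dummy data stop triggering errors once it is back at 1. Theorem 1 is nevertheless correct as stated, since it follows from Theorem 2, whose proof uses no simulation.
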